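\documentclass[letterpaper,10pt]{article}
\usepackage[left=3.5cm,right=4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\nom}{\mathrm{nom}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Safe}{\mathcal{S}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\ur}{u^{\mathrm r}}
\newcommand{\gr}{\gamma^{\mathrm r}}
\newcommand{\ue}{u^{\mathrm e}}

\title{\LARGE \bf Elimination or Herd Immunity: Optimal Control of the Stochastic SEIR Model under a Small Infection Cap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
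\maketitle

\begin{abstract}
We minimise the cost of social distancing and quarantine under a cap $h$ on the infectious fraction in the Markovian SEIR model of a closed population of $N$ people.
For linear-quadratic costs and small $h$, we determine the optimal expected cost over all policies that keep the cap with high probability, up to an additive constant independent of $N$, $h$, and the initial number $n$ of infected people.
We assume that the strictest measures make the epidemic decline, that the initial state is admissible with a fixed relative margin, and that it is bounded away from herd immunity.
To this accuracy, one of three strategies is optimal: eliminate at once, hold the cap until herd immunity, or hold the cap for a while and then eliminate.
Under a monotonicity condition, which we verify for the parameters of Sauerteig et al., the first two suffice and there is a sharp threshold.
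As $h\to0$ and $n\to\infty$, every asymptotically optimal policy infects a vanishing fraction of the population if $\lim h\log n$ is below an explicit constant, and ends at herd immunity if it is above.
We also show that enlarging the terminal set of the deterministic problem recovers the stochastic optimal cost up to a constant.
\end{abstract}

\section{Introduction}
During the COVID-19 pandemic, some governments tried to eliminate the virus, while others only kept it within the capacity of their hospitals.
Deterministic control theory on an infinite horizon cannot compare these choices, because the infected fraction never reaches zero.
Interventions of finite cost then lead to herd immunity~\cite{BL,Cia}.
For the SIR model with a hard cap and linear costs, it is optimal to let infections rise to the cap and hold them there~\cite{MSW}; see~\cite{FG,GHH} for related problems.

Sauerteig et al.~\cite{Sau} design model predictive control (MPC) for the SEIR model with a hard cap, using distancing and quarantine as inputs, and~\cite{Est} removes the terminal conditions.
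The paper~\cite{Sau} also concludes that herd immunity has to be established.
However, its terminal set contains all disease-free states, which its model cannot reach in finite time.
Its simulations further indicate that the cost does not tend to zero with the initial infection, even at machine precision.
Both features ask what remains of the conclusion when infected people are counted in integers.

Elimination is often modelled by stopping a deterministic trajectory at a small prevalence~\cite{HD,Bol}; see~\cite{ADPH} for a recent comparison with mitigation.
Competition between suppression and mitigation has been observed numerically in~\cite{Cau,Cia,PZL}.
The paper~\cite{PZL}, which is closest to our question, also computes policies for a stochastic model in which the infection dies out.
Optimal control of stochastic epidemics goes back at least to~\cite{Aba}, and recent work includes~\cite{HK,PCPL}.
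Mean-field limit theorems such as~\cite{GGL} keep the horizon fixed, so they do not see extinction, which takes a time logarithmic in the number of cases~\cite{Bar}.
We know of no earlier result that determines the optimal cost, or the choice between the two strategies, for a finite population under a cap.

In this paper, we solve the finite-population version of the problem in~\cite{Sau} for small caps $h$, up to a bounded error.
Let $S_0$ be the initial susceptible fraction and $\bar S$ the herd immunity threshold.
Under Assumption~\ref{ass}, the least expected cost of keeping the cap with high probability is $\Phi+O(1)$, where
\begin{equation}\label{Phi}
\Phi:=\min\Big\{\kappa(S_0)\log n,\ \min_{\sigma\in[\bar S,S_0]}\Big[\frac{K(S_0)-K(\sigma)}{h}+\kappa(\sigma)\log(Nh)\Big]\Big\}.
\end{equation}
The functions $K$ and $\kappa$ come from static minimisations over the input set.
The first entry is the cost of immediate elimination.
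The second is the cost of holding the cap until $S=\sigma$ and eliminating afterwards, which is free if $\sigma=\bar S$.
The error is uniform in $N$, $h$, and $n$.
The main difficulty is the lower bound, since a policy may oscillate, react to random fluctuations, and pursue both aims with the same intervention.

Section~\ref{sec:model} introduces the model and two dissipation inequalities.
Section~\ref{sec:main} proves the main result (Theorem~\ref{thm:main}), the threshold under a monotonicity condition (Theorem~\ref{thm:threshold}), and a consequence for terminal sets.
Section~\ref{sec:case} verifies the condition for the parameters of~\cite{Sau}.

We write $|\cdot|$ for the $1$-norm and $a_+:=\max\{a,0\}$, and we set $\log^+a:=(\log a)_+$.
Positive constants $c$ and $C$ may change from line to line.
Like the constants in $O(\cdot)$, they depend only on the model parameters, the cost weights, and the margin $\varepsilon$ below.

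\section{The SEIR model in a finite population}\label{sec:model}
We first state the control problem and then define the functions in~\eqref{Phi}.

\subsection{System dynamics and constraints}
Let $x=(S,E,I)$ be the susceptible, exposed, and infectious fractions of $N$ people.
Put $y:=N(E,I)^\top$, and let $Z:=y_1+y_2$ be the number of infected people.
Infections, onsets of infectiousness, and removals are counted by processes $P_1,P_2,P_3$ with intensities $\beta Sy_2$, $\eta y_1$, and $\gamma y_2$.
Here $\eta>0$, and
\[
u=(\beta,\gamma)\in U:=[\beta_{\min},\beta_\nom]\times[\gamma_\nom,\gamma_{\max}]\subset(0,\infty)^2
\]
is the input. One of the two intervals may be a point.
A \emph{policy} is any predictable $U$-valued process; it may use the whole history and additional randomness.
With $Q_1,Q_2,Q_3$ denoting the compensated martingales of $P_1,P_2,P_3$, the dynamics are
\begin{equation}\label{dyn}
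\begin{aligned}
N\,\dee S&=-\beta Sy_2\,\dee t-\dee Q_1,\\
\dee y&=A(S,u)y\,\dee t+\begin{pmatrix}\dee Q_1-\dee Q_2\\ \dee Q_2-\dee Q_3\end{pmatrix},
\qquad A(s,u):=\begin{pmatrix}-\eta&\beta s\\ \eta&-\gamma\end{pmatrix}.
\end{aligned}
\end{equation}
Deleting the martingales gives the \emph{deterministic model} of~\cite{Sau}.
We write $u_\nom:=(\beta_\nom,\gamma_\nom)$, $u_{\max}:=(\beta_{\min},\gamma_{\max})$, and $\bar S:=\gamma_\nom/\beta_\nom$.

The cost of a policy is $J:=\EE\int_0^\infty(E^2+I^2+L(u))\,\dee t$, where
\[
L(u):=w_1(\beta_\nom-\beta)+w_2(\beta_\nom-\beta)^2+w_3(\gamma-\gamma_\nom)+w_4(\gamma-\gamma_\nom)^2 .
\]
The weights are nonnegative, with $w_1+w_2>0$ and $w_3+w_4>0$.
Thus $L$ is convex and $L(u)\ge c|u-u_\nom|^2$ on $U$.
The cost in~\cite{Sau} has $w_1=w_3=0$ and $w_2=w_4=1$.
Each $P_j$ jumps at most $N$ times, so
\begin{equation}\label{statecost}
\EE\int_0^\infty(E^2+I^2)\,\dee t\le\EE\int_0^\infty(E+I)\,\dee t\le\eta^{-1}+\gamma_\nom^{-1}.
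\end{equation}

The cap is $I\le h$, that is, $y_2\le M:=Nh$.
Since a long run of infections always has positive probability, we work with the probability of the event
\[
\Safe:=\{I(t)\le h\ \text{ for all }t\ge0\}.
\]
As in~\cite{Sau}, the \emph{admissible set} $\mathcal A(h)$ consists of the states from which some control keeps the deterministic model in $\{I\le h\}$ forever.

\begin{assumption}\label{ass}
The parameters satisfy $\bar S<1$ and $\beta_{\min}<\gamma_{\max}$.
Moreover, $M\ge1$ and $n:=Z(0)\ge1$, and for a fixed $\varepsilon\in(0,1)$,
\[
S_0\ge\bar S+\varepsilon,\qquad x_0\in\mathcal A((1-\varepsilon)h).
\]
\end{assumption}
The condition $\beta_{\min}<\gamma_{\max}$ is the strict form of an assumption in~\cite{Sau}.
From now on, Assumption~\ref{ass} holds and $h\le h_0$ for a sufficiently small constant $h_0$.

We use two standard estimates.
First, a martingale $Y$ with $Y(0)=0$ and jumps bounded by one satisfies Freedman's inequality, see~\cite{vdG}:
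\begin{equation}\label{freedman}
\PP\big(|Y(t)|\ge a\text{ and }\langle Y\rangle(t)\le v\text{ for some }t\big)\le2\exp\big(-a^2/(2a+2v)\big).
\end{equation}
Second, for a stopping time $\vartheta$, let $\hat y_\vartheta$ solve $\dot{\hat y}=A(S(t),u(t))\hat y$ with $\hat y(\vartheta)=y(\vartheta)$, along the realised paths of $S$ and $u$.
On $[\vartheta,\vartheta+1]$ we have $cZ(\vartheta)\le|\hat y_\vartheta|\le CZ(\vartheta)$ and $\EE[Z(t)\mid\mathcal F_\vartheta]\le CZ(\vartheta)$.
The inequalities of Gronwall and Doob therefore give
\begin{equation}\label{doob}
\EE\Big[\sup_{[\vartheta,\vartheta+1]}|y-\hat y_\vartheta|^2\,\Big|\,\mathcal F_\vartheta\Big]\le CZ(\vartheta).
\end{equation}

The second component of $\hat y_\vartheta(\vartheta+1)$ is at least $2Z(\vartheta)/C_0$, where $C_0:=2\ee^{\gamma_{\max}}/(1-\ee^{-\eta})$.
Applied to the deterministic model, this shows that $n\le C_0M$.
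Now let $\vartheta$ be the first time at which $Z>C_0M$.
If it is finite, keeping the cap requires $|y-\hat y_\vartheta|\ge Z(\vartheta)/C_0$ at time $\vartheta+1$.
Hence, by~\eqref{doob},
\begin{equation}\label{good}
\Good:=\Safe\cap\{\sup_tZ(t)\le C_0M\}\quad\text{satisfies}\quad\PP(\Good)\ge\PP(\Safe)-C/M .
\end{equation}

\subsection{The prices of immunity and elimination}
The dominant eigenvalue $\lambda(s,u)$ of $A(s,u)$ is determined by
\begin{equation}\label{char}
(\lambda+\eta)(\lambda+\gamma)=\eta\beta s,\qquad\lambda>-\min\{\eta,\gamma\}.
\end{equation}
It is smooth, increases with $s$, and has the sign of $\beta s-\gamma$.

\begin{definition}
For $s\in[\bar S,\gamma_{\max}/\beta_{\min}]$, the \emph{price of immunity} and its primitive are
\[
k(s):=\min\{L(u)/\gamma\mid u\in U,\ \gamma=\beta s\},\qquad K(s):=\int_{\bar S}^sk(s')\,\dee s' .
\]
For $s\in(\bar S,1]$, the \emph{price of elimination} is
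\[
\kappa(s):=\min\{L(u)/|\lambda(s,u)|\mid u\in U,\ \lambda(s,u)<0\}.
\]
Minimisers are denoted by $\ur(s)=(\beta^{\mathrm r}(s),\gr(s))$ and $\ue(s)$, respectively.
For $s\le\bar S$, we set $k=K=\kappa=0$ and $\ur=u_\nom$.
\end{definition}

\begin{lemma}\label{lem:prices}
The prices have the following properties.
\begin{enumerate}
\item The map $\ur$ can be chosen Lipschitz. The function $k$ is Lipschitz, nondecreasing, and positive for $s>\bar S$.
\item There is a bounded nondecreasing function $b\ge0$ on $[0,1]$ such that
\begin{equation}\label{diss1}
L(u)\ge k(s)\beta s-b(s)(\beta s-\gamma)\qquad\forall\,u\in U,\ s\in[0,1].
\end{equation}
\item On $(\bar S,1]$, the minimum defining $\kappa$ is attained, $\kappa$ is nondecreasing and locally Lipschitz, and $\kappa\ge k$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) and 2) Let $L_0$ be the value of the polynomial $L$ at the origin.
On the line $\gamma=\beta s$, the quotient $L/\beta$ equals $(w_2+w_4s^2)\beta+L_0/\beta$ plus a function of $s$.
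The feasible values of $\beta$ form an interval whose endpoints are Lipschitz in $s$, and only $u_\nom$ is feasible for $s=\bar S$.
If $L_0\le0$, the left endpoint is a minimiser.
If $L_0>0=w_2=w_4$, the right endpoint is one.
Otherwise we take the projection of $(L_0/(w_2+w_4s^2))^{1/2}$ onto the interval.
So $\ur$ and $k$ are Lipschitz, and $k(s)>0$ for $s>\bar S$ because $\ur(s)\ne u_\nom$.

The function $f(r):=k(1/r)=\min_t tL(r/t,1/t)$ is convex on $[\beta_{\min}/\gamma_{\max},1/\bar S]$, as a partial minimum of the perspective of $L$.
It is nonnegative and vanishes at the right endpoint, so it is nonincreasing.
For $s\in(\bar S,1]$, the point $r=1/s$ is interior, and with the right derivative $f'$ we get
\[
L(u)\ge\gamma f(\beta/\gamma)\ge\gamma f(r)+f'(r)(\beta-r\gamma).
\]
This is~\eqref{diss1} with $b(s):=f(r)-rf'(r)\ge0$, which is nonincreasing in $r$ by convexity.
For $s\le\bar S$, put $b=0$.

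3) If $\lambda(s,u)<0$, then $\gamma/\beta>s$ and $|\lambda|<\gamma$, so $L(u)\ge\gamma k(s)\ge|\lambda|k(s)$.
For $\bar S<s'\le s\le1$, we have
\[
1/\kappa(s)=\max\{-\lambda(s,u)/L(u)\mid u\in U,\ \gamma\ge\beta s'\},
\]
and $L\ge\gamma_\nom k(s')$ on this compact set.
The maximum is thus attained, Lipschitz, and nonincreasing in $s$. It is positive since $\lambda(1,u_{\max})<0$.
\end{proof}

For later use, put $K_\varepsilon:=K(\bar S+\varepsilon)$, $\kappa_1:=\kappa(1)$, $d_1:=\min\{\varepsilon/2,K_\varepsilon/(16\kappa_1)\}$, and $s_1:=\bar S+d_1$.
Lemma~\ref{lem:prices} yields
\begin{equation}\label{s1}
K(\sigma)\le d_1\kappa(\sigma)\quad\text{and}\quad K(S_0)-K(\sigma)\ge K_\varepsilon/2\qquad\forall\,\sigma\le s_1 .
\end{equation}

The price $\kappa$ is defined by constant inputs.
The next lemma shows that time-varying inputs gain at most a constant.
It works with the ratio of the two infected compartments, as in~\cite{She}, and constructs a storage function related to the nonlinear eigenfunctions of~\cite{CGG}.

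\begin{lemma}\label{lem:storage}
For every $\sigma\in(\bar S,1]$, there is a function $p_\sigma$ on $\mathbb R_{\ge0}^2\setminus\{0\}$ with
\begin{equation}\label{preg}
\big|p_\sigma(y)-\log|y|\big|\le C_1,\qquad|p_\sigma(y)-p_\sigma(y')|\le\frac{C_1|y-y'|}{\min\{|y|,|y'|\}},
\end{equation}
where $C_1$ is independent of $\sigma$, and with the following property.
Along every nonzero nonnegative solution of $\dot y=A(s(t),u(t))y$ with measurable $s(t)\in[\sigma,1]$ and $u(t)\in U$,
\begin{equation}\label{diss2}
L(u)+\kappa(\sigma)\tfrac{\dee}{\dee t}p_\sigma(y)\ge0\quad\text{almost everywhere.}
\end{equation}
\end{lemma}
\begin{proof}
For $r>0$, put $f_1:=\beta\sigma/r-\eta$ and $f_2:=\eta r-\gamma$.
Since $(f_1+\eta)(f_2+\gamma)=\eta\beta\sigma$, equation~\eqref{char} gives $\max\{f_1,f_2\}\ge\lambda(\sigma,u)$.
Also, $L+\kappa(\sigma)\lambda(\sigma,\cdot)\ge0$ on $U$. Hence
\[
\min_{u\in U}\max_{a\in[0,1]}\big[L(u)+\kappa(\sigma)(af_1+(1-a)f_2)\big]\ge0 .
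\]
The bracket is convex in $u$ and affine in $a$.
By the minimax theorem, some $a(r)\in[0,1]$ makes it nonnegative for all $u\in U$.
The pairs $(r,a)$ with this property form a closed set, so the least such $a$ is a Borel function of $r$.
For large $r$ we take $a(r)=1-2/r$ instead, and for small $r$ we take $a(r)=r(\eta+\gamma_{\max})/(\beta_{\min}\bar S)$.
Both choices give $af_1+(1-a)f_2\ge0$ on $U$, in ranges of $r$ independent of $\sigma$.
Thus $a\le Cr/(1+r)$ and $1-a\le C/(1+r)$.

On the open quadrant, define
\[
p_\sigma(y):=\log y_2+\int_0^{y_1/y_2}\frac{a(r)}{r}\,\dee r .
\]
Almost everywhere, its partial derivatives are $a/y_1$ and $(1-a)/y_2$, which lie in $[0,C/|y|]$.
Moreover, $p_\sigma-\log|y|$ is constant on rays and tends to zero as $y_1/y_2\to0$.
So $p_\sigma$ extends to the axes and satisfies~\eqref{preg}.
Solutions enter the open quadrant immediately. There, with $r=y_1/y_2$,
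\[
\tfrac{\dee}{\dee t}p_\sigma(y)=a\,\dot y_1/y_1+(1-a)\,\dot y_2/y_2\ge af_1+(1-a)f_2
\]
almost everywhere, which proves~\eqref{diss2}.
\end{proof}

\section{Optimal control under the infection cap}\label{sec:main}
We bound the cost of an arbitrary policy from below and then construct a policy that matches the bound.

\subsection{A lower bound for all policies}
Fix a policy and define the martingale
\[
H(t):=\int_0^t(k-b)(S_-)\,\dee Q_1+\int_0^tb(S_-)\,\dee Q_3,
\]
where $S_-$ is the left limit.
Multiplying~\eqref{diss1} by $y_2$ gives $y_2L\,\dee t\ge k(S_-)\,\dee P_1-b(S_-)\,\dee Z-\dee H$.
Both $k(S)$ and $b(S)$ are nonincreasing in time.
We compare the first term with an integral and integrate the second by parts. On every path and for all $t'\le t''$, this yields
\begin{equation}\label{ride}
\int_{t'}^{t''}y_2L\,\dee t\ge N\big(K(S(t'))-K(S(t''))\big)-b(1)\sup_{[t',t'']}Z-|H(t'')-H(t')| .
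\end{equation}

Let $z_*$ be a large integer, to be fixed below, and suppose that $n>z_*$.
Let $\tau$ be the first exit time from
\[
\{S>s_1,\ Z>z_*\}\cup\{S>\bar S+\sqrt h,\ Z>h^{-4}\},
\]
where $h$ is so small that $\sqrt h<d_1$ and $h^{-4}\ge z_*$. Put $\sigma:=S(\tau)$.
There are at most $3N$ jumps and their total rate is bounded below before $\tau$, so $\EE\tau<\infty$.
Moreover, $Z(\tau)\ge z_*$, and $\sigma>\bar S$ since $1/N\le h$.

For integers $0\le j<\tau$, we measure the noise by
\[
\xi_j:=\frac1{Z(j)}\sup_{[j,j+1]}\big(|y-\hat y_j|+|H-H(j)|\big),\qquad\zeta_j:=\xi_j+\xi_j^2\log Z(j).
\]
On $[j,j+1]\cap[0,\tau]$, we have
\begin{equation}\label{perr}
|p_\sigma(y)-p_\sigma(\hat y_j)|\le C\zeta_j .
\end{equation}
If $\xi_j$ is below a small constant, this follows from the second bound in~\eqref{preg}.
Otherwise it follows from the first bound and $1\le Z\le(C+\xi_j)Z(j)$.

Noise matters only while $Z$ is small, and keeping $Z$ small is expensive.
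The following lemma makes this precise.

\begin{lemma}\label{lem:noise}
For all sufficiently large $z_*$, and with $C$ independent of $z_*$,
\[
\EE\sum_{j<\tau}\zeta_j\le C+C\,\EE\int_0^\tau Z^{-1/4}L\,\dee t .
\]
\end{lemma}
\begin{proof}
By~\eqref{doob} and the same estimate for $H$, we have $\EE[\xi_j^2\mid\mathcal F_j]\le C/Z(j)$, so $\EE[\zeta_j\mid\mathcal F_j]\le CZ(j)^{-1/2}$.
Before $\tau$, the drift of $Z^{-1/2}$ is at most $CZ^{-1/2}$.
Hence $\EE[Z(j)^{-1/2};j<\tau]\le C\,\EE[Z(t)^{-1/2};t<\tau]$ for $j\ge1$ and $t\in[j-1,j]$.
It therefore suffices to bound $\EE\int_0^\tau Z^{-1/2}\dee t$.

For $d\in(0,1)$, let $W:=y_1+(1+d)y_2$.
If $S\ge\bar S+d$, then $\beta_\nom S-(1+d)\gamma_\nom\ge d(\beta_\nom-\gamma_\nom)$.
Using $|u-u_\nom|\le C\sqrt L$ and Young's inequality, we find that the drift of $W$ is
\begin{equation}\label{growth}
d\eta y_1+(\beta S-(1+d)\gamma)y_2\ge(cd-CL/d)Z .
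\end{equation}
The jumps of $W$ are bounded by $2$ and have total rate at most $CZ$.
By Taylor's formula, the drift of $W^{-1/2}$ is at most $Z^{-1/2}(-cd+CL/d)$, provided that $dZ$ exceeds a suitable constant.
If these conditions on $S$ and $Z$ hold between stopping times $\tau'\le\tau''\le\tau$, Dynkin's formula gives
\[
\EE\int_{\tau'}^{\tau''}Z^{-1/2}\dee t\le\frac Cd\,\EE[Z(\tau')^{-1/2};\tau'<\tau'']+\frac C{d^2}\,\EE\int_{\tau'}^{\tau''}Z^{-1/2}L\,\dee t .
\]
We apply this with $d=d_1$ while $S>s_1$, and with $d=\sqrt h$ afterwards.
In the second stage $Z>h^{-4}$, so $d^{-2}Z^{-1/4}\le1$. Adding the two bounds proves the claim.
\end{proof}

We now combine the two dissipation inequalities.
To avoid counting any cost twice, we split the running cost into three shares, which pay for immunity, for elimination, and for the noise.

\begin{lemma}\label{lem:lower}
There is a constant $z_*$ such that the following holds for $n>z_*$. Let
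\[
m:=\min\{M,\max_{[0,\tau]}Z\},\quad D:=\frac{K(S_0)-K(\sigma)}h,\quad X:=\frac MmD+\kappa(\sigma)\log^+\frac m{Z(\tau)} .
\]
Then
\begin{equation}\label{lowX}
(1+Cn^{-1/4})\,\EE\int_0^\tau L\,\dee t\ge\EE[X;\Good]-C .
\end{equation}
On $\Good$, we have $X\ge\Phi-C$ and
\begin{equation}\label{refined}
X\ge\min\{D+\kappa(\sigma)\log n,\ D+2K(\sigma)/h,\ 2\Phi\}-C .
\end{equation}
\end{lemma}
\begin{proof}
We first argue on a fixed path in $\Good$, so it is harmless that $m$ and $\sigma$ depend on the future.
On $[0,\tau]$, we have $y_2\le m$ and $Z\le C_0m$. In particular, $m\ge n/C_0$.
Since $|H(\tau)|\le C_0m\sum_{j<\tau}\zeta_j$, inequality~\eqref{ride} gives
\begin{equation}\label{share1}
\int_0^\tau\frac{y_2}mL\,\dee t\ge\frac MmD-C-C\sum_{j<\tau}\zeta_j .
\end{equation}

For $\Lambda\ge0$, define
\[
\omega(v):=\big(1-\ee^{v+C_1}/m-\Lambda\ee^{(C_1-v)/4}\big)_+ ,
\]
and let $\Psi$ be a primitive of $\omega$.
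Both functions are $1$-Lipschitz, and~\eqref{preg} gives $\omega(p_\sigma(y))\le(1-Z/m-\Lambda Z^{-1/4})_+$.
On a subinterval $[t',t'']$ of $[j,j+1]\cap[0,\tau]$, we apply~\eqref{diss2} to $\hat y_j$, multiply by $\omega(p_\sigma(\hat y_j))$, and integrate.
By~\eqref{perr},
\[
\int_{t'}^{t''}\omega(p_\sigma(y))L\,\dee t\ge\kappa(\sigma)\big[\Psi(p_\sigma(y(t')))-\Psi(p_\sigma(y(t'')))\big]-C\zeta_j .
\]
We sum from a time at which $Z\ge m$ up to $\tau$.
Since $\int_0^{\log m}(1-\omega)\,\dee v\le C(1+\Lambda)$, we obtain
\begin{equation}\label{share2}
\int_0^\tau\omega(p_\sigma(y))L\,\dee t\ge\kappa(\sigma)\log^+\frac m{Z(\tau)}-C(1+\Lambda)-C\sum_{j<\tau}\zeta_j .
\end{equation}
If $Z(\tau)>m$, this inequality is trivial.

None of the constants $C$ so far depends on $\Lambda$ or $z_*$.
By Lemma~\ref{lem:noise}, we can thus fix $\Lambda$ such that the noise terms in~\eqref{share1} and~\eqref{share2} together have expectation at most $C+\Lambda\,\EE\int_0^\tau Z^{-1/4}L\,\dee t$.
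We then fix a sufficiently large $z_*\ge(2\Lambda)^4$.
On $\Good$, the three shares satisfy
\[
y_2/m+\omega(p_\sigma(y))+\Lambda Z^{-1/4}\le1+Cn^{-1/4}.
\]
Indeed, the sum is at most one if $\omega>0$ or $Z\le m/2$. Otherwise we use $y_2\le m$ and $Z\ge n/(2C_0)$.
Outside $\Good$, we keep only the third share, which is at most one.
Multiplying by $L$, integrating, and taking expectations proves~\eqref{lowX}.

It remains to bound $X$. Since $M/m-1\ge\log(M/m)$,
\begin{equation}\label{largeD}
D\ge\kappa_1\quad\Longrightarrow\quad X\ge D+\kappa(\sigma)\log^+(M/Z(\tau)).
\end{equation}
At time $\tau$, one of three cases occurs.

\emph{Case 1: $Z(\tau)=z_*$.}
Then $X\ge D+\kappa(\sigma)\log n-C$.
If $D\ge\kappa_1$, then~\eqref{largeD} gives $X\ge\Phi-C$.
If $D<\kappa_1$, then $\sigma>s_1$ by~\eqref{s1}, and $S_0-\sigma\le h\kappa_1/k(s_1)$.
Hence $\kappa(\sigma)\ge(1-Ch)\kappa(S_0)$ and $X\ge(1-Ch)\Phi-C$. This is at least $\Phi-C$, because $h\Phi\le K(1)$.

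\emph{Case 2: $\sigma\le\bar S+\sqrt h$.}
Then $K(\sigma)\le Ch$, so $X\ge D\ge D+2K(\sigma)/h-C$.

\emph{Case 3: $\sigma\le s_1$ and $Z(\tau)\le h^{-4}$.}
If $D\ge2\kappa_1\log M$, then $X\ge2\Phi$.
Otherwise~\eqref{s1} gives $\log M\ge K_\varepsilon/(4\kappa_1h)\ge4d_1/h$, so $\log(M/Z(\tau))\ge2d_1/h$ for small $h$.
Now~\eqref{largeD} and~\eqref{s1} give $X\ge D+2K(\sigma)/h$.

In the last two cases, $D+K(\sigma)/h=K(S_0)/h\ge\Phi$ completes the proof.
\end{proof}

\subsection{A near-optimal policy}
We begin with the elimination phase.

\begin{lemma}\label{lem:elim}
There is a constant $c_0\in(0,1/2)$ with the following property.
Let $s\in[s_1,1]$, and start from a state with $S\le s$ and $1\le Z(0)\le c_0M$.
Applying $\ue(s)$ until $Z=0$ has expected intervention cost at most $\kappa(s)\log Z(0)+C$ and violates the cap with probability at most $\ee^{-cM}$.
\end{lemma}
\begin{proof}
Let $\nu:=|\lambda(s,\ue(s))|=L(\ue(s))/\kappa(s)\ge\gamma_\nom k(s_1)/\kappa_1$.
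By~\eqref{char}, a left eigenvector for the eigenvalue $-\nu$ is $(1,v)$, where $v=1-\nu/\eta=\beta s/(\gamma-\nu)\in[c,1]$.
Thus $W:=y_1+vy_2$ has drift at most $-\nu W$, and $\PP(Z(t)>0)\le CZ(0)\ee^{-\nu t}$.
The expected duration is therefore at most $(\log Z(0)+C)/\nu$, which gives the cost bound.
For a small constant $\alpha>0$, the drift of $\ee^{\alpha W}$ is at most $\ee^{\alpha W}(-\alpha\nu+C\alpha^2)W\le0$.
Hence $\PP(\sup W\ge vM)\le\ee^{-\alpha(v-c_0)M}$, and we take $c_0$ small.
\end{proof}

Let $\sigma^\star:=S_0$ if the first entry of~\eqref{Phi} is minimal.
Otherwise, let $\sigma^\star$ attain the inner minimum, which exists by lower semicontinuity.
With constants $T_0$, $g$, and $B$ to be chosen, Algorithm~\ref{alg} holds the cap by feeding back the tracking error
\[
\Delta:=Z/M-z^{\mathrm r}(S),\qquad z^{\mathrm r}(s):=(1-Bh)(1+\gr(s)/\eta).
\]
Here $\ur$ is extended as a constant beyond $\gamma_{\max}/\beta_{\min}$, and the feedback is evaluated at left limits.

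\begin{algorithm}[h]
\caption{Holding the cap and eliminating}\label{alg}
\begin{enumerate}
\item Apply $u_{\max}$ for a time $T_0$. If $\sigma^\star=S_0$, go to step 5.
\item Apply $u_\nom$ until $Z\ge M/2$.
\item Apply $u=\ur(S+g\Delta)$ until $S\le\sigma^\star$.
\item If $\sigma^\star=\bar S$, apply $u_\nom$ forever. Otherwise, apply $u_{\max}$ for a time $T_0$.
\item Apply $\ue(\sigma^\star)$.
\end{enumerate}
Switch to $u_\nom$ for good once $Z=0$ or a \emph{failure} occurs.
A failure means that the cap is violated, or that step 1 ends with $Z>c_0M$, or that $\sigma^\star<S_0$ and $\max_j|Q_j|>hM$ before step 5.
\end{algorithm}

\begin{lemma}\label{lem:upper}
For suitable constants $T_0$, $g$, and $B$, Algorithm~\ref{alg} satisfies $J\le\Phi+C$ and $\PP(\Safe)\ge1-C\ee^{-c\sqrt M}$.
\end{lemma}
\begin{proof}
By~\eqref{statecost}, only the intervention cost needs to be estimated.

\emph{Step 1.}
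Since $\lambda(1,u_{\max})<0$, we can fix $T_0$ such that $\exp(T_0A(1,u_{\max}))$ maps vectors of norm at most $(C_0+2+\gamma_{\max}/\eta)M$ to vectors of norm at most $c_0M/2$.
Let $\bar y$ solve $\dot{\bar y}=A(S_0,u_{\max})\bar y$ with $\bar y(0)=y(0)$.
The matrices $A$ have nonnegative off-diagonal entries, so nonnegative solutions are monotone in the entries of $A$.
A deterministic trajectory from $x_0$ with $I\le(1-\varepsilon)h$ has $S\ge S_0-Ch$ on $[0,T_0]$.
Comparison with it and continuous dependence on $S$ give $\bar y_2\le(1-\varepsilon+Ch)M$ on $[0,T_0]$.
Comparison also gives $\hat y_0\le\bar y$, and Gronwall's inequality gives $\sup_{[0,t]}|y-\hat y_0|\le C\sup_{[0,t]}|Q|$ for $t\le T_0$.
Note that $|\bar y|\le C_0M$, and that the jump rates are at most $CM$ until $Z$ exceeds $2C_0M$.
By~\eqref{freedman}, step 1 therefore keeps the cap and ends with $Z\le c_0M$, except with probability $C\ee^{-cM}$.

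Under $u_{\max}$, the process $Z$ is a supermartingale, so $\EE\log^+Z(T_0)\le\log(1+n)$.
If $\sigma^\star=S_0$, the lemma now follows from Lemma~\ref{lem:elim} and $n\le C_0M$.

\emph{The noise if $\sigma^\star<S_0$.}
Comparing $\sigma^\star$ with $\sigma=S_0$ in~\eqref{Phi} gives
\[
K(S_0)-K(\sigma^\star)\le(\kappa(S_0)-\kappa(\sigma^\star))\,h\log M .
\]
If $\sigma^\star>s_1$, then $h\log M\ge c$ by Lemma~\ref{lem:prices}.
If $\sigma^\star\le s_1$, then~\eqref{s1} gives $h\log M\ge8d_1$ and $\kappa(\sigma^\star)\log M\ge8K(\sigma^\star)/h$, so minimality forces $\sigma^\star=\bar S$.
Thus $M\ge\ee^{c/h}$, and step 5 is used only with $\sigma^\star>s_1$.

While $|Q_j|\le hM$, we have $\langle Q_j\rangle=P_j-Q_j\le2N$.
By~\eqref{freedman}, the probability that some $|Q_j|$ ever exceeds $hM$ is at most $C\ee^{-ch^3M}\le C\ee^{-c\sqrt M}$.
The following estimates hold on every path until the first failure.

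Put $z:=Z/M$ and $i:=y_2/M$, and remove the martingale parts by setting
\[
\tilde S:=S+Q_1/N,\quad\tilde z:=z-(Q_1-Q_3)/M,\quad\tilde\imath:=i-(Q_2-Q_3)/M .
\]
Let $\tilde\Delta:=\tilde z-z^{\mathrm r}(\tilde S)$.
These functions are absolutely continuous. We have $|\tilde S-S|\le h^2$, and the other three differ from $z$, $i$, and $\Delta$ by $O(h)$. Moreover,
\begin{equation}\label{smooth}
\begin{aligned}
\tilde S'&=-h\beta Si,&\tilde z'&=(\beta S-\gamma)i,\\
\tilde\imath'&=\eta z-(\eta+\gamma)i,\qquad&\tilde\Delta'&=(\beta S-\gamma+O(h))i .
\end{aligned}
\end{equation}

\emph{Step 2.}
This step is free and keeps the cap.
While $S\ge\bar S+\varepsilon/2$, we have $\tilde z'\ge-c\tilde S'/h$.
So $S$ falls by $O(h)$, as it does in step 1, and step 3 starts with $S\ge\bar S+\varepsilon/2$.

\emph{The cap in steps 3 and 4.}
Fix $g>0$ with $g\operatorname{Lip}(\gr)\le\eta$ and $g(1+\gamma_{\max}/\eta)\le\varepsilon/4$.
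In step 3,
\begin{equation}\label{fb}
\beta S-\gamma=-\beta g\Delta\qquad\text{whenever }S+g\Delta\in[\bar S,\gamma_{\max}/\beta_{\min}].
\end{equation}
This applies when $\Delta$ is small and positive.
Initially $\Delta<0$, so~\eqref{smooth} gives $\Delta\le Ch$ throughout step 3.
Next,
\begin{equation}\label{ieq}
\tilde\imath'=(\eta+\gamma)(1-Bh-i)+\chi,\qquad\chi:=\eta z-(1-Bh)(\eta+\gamma).
\end{equation}
In step 3, $\chi=\eta\Delta+(1-Bh)(\gr(S)-\gr(S+g\Delta))$ lies between $0$ and $2\eta\Delta$, so $\chi\le Ch$.
Step 4 starts with $z\le(1-Bh)(1+\gamma/\eta)+Ch$ for the constant $\gamma$ used in that step, and $\tilde z$ does not increase. So $\chi\le Ch$ there as well.
Hence $i\le1-Bh+Ch$ in both steps, with $C$ independent of $B$.
We fix $B$ larger than this constant, so that the cap is kept.
If step 5 follows, the choice of $T_0$ and Gronwall's inequality ensure that it starts with $Z\le c_0M$.

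\emph{The cost of step 3.}
Measure time from the start of this step.
We have $\tilde z'\ge0$ whenever $\Delta\le0$, and $z^{\mathrm r}\ge1$. Hence $z\ge1/3$, and $i\ge c$ for $t\ge1$.
By~\eqref{smooth}, the step lasts at most $C/h$.
Let $t_1$ be the first time at which $S+g\Delta<\bar S$, if there is one.
Before $t_1$, equations~\eqref{smooth}--\eqref{ieq} give
\[
|\Delta|+|1-i|\le C(\ee^{-ct}+h).
\]
Since $L(\ur(s))=k(s)\beta^{\mathrm r}(s)s$, it follows that
\[
L(u)\le k(\tilde S)\beta Si+C(\ee^{-ct}+h)=-\frac1h\frac{\dee}{\dee t}K(\tilde S)+C(\ee^{-ct}+h).
\]
The cost before $t_1$ is thus at most $(K(S_0)-K(\sigma^\star))/h+C$.
Because $g\Delta\ge-\varepsilon/4$, we have $t_1\ge c/h$, and so $S(t_1)\le\bar S+Ch$.
After $t_1$, therefore, $L\le Ch$, which adds only a constant.
Step 4 costs at most $C$, and Lemma~\ref{lem:elim} covers step 5.
\end{proof}

\subsection{The optimal cost and the threshold}
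Our main result combines the two bounds.

\begin{theorem}\label{thm:main}
There are constants $h_0,c,C>0$, depending only on the model parameters, the cost weights, and $\varepsilon$, such that the following holds for all $h\le h_0$ and all $N$ and $x_0$ satisfying Assumption~\ref{ass}.
\begin{enumerate}
\item Every policy satisfies $J\ge\PP(\Safe)\,\Phi-C$.
\item Algorithm~\ref{alg} satisfies $J\le\Phi+C$ and $\PP(\Safe)\ge1-C\ee^{-c\sqrt{Nh}}$.
\end{enumerate}
Consequently, for every risk level $\delta$ with $C\ee^{-c\sqrt{Nh}}\le\delta\le h$,
\[
\big|\inf\{J\mid\PP(\Safe)\ge1-\delta\}-\Phi\big|\le C+K(1).
\]
\end{theorem}
\begin{proof}
If $n\le z_*$, then $\Phi\le C$ and 1) is trivial.
Otherwise, Lemma~\ref{lem:lower} and~\eqref{good} give
\[
(1+Cn^{-1/4})J\ge(\PP(\Safe)-C/M)\,\Phi-C .
\]
Since $\Phi\le\kappa_1\min\{\log n,\log M\}$, both $\Phi n^{-1/4}$ and $\Phi/M$ are bounded, and 1) follows.
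Assertion 2) is Lemma~\ref{lem:upper}. The last claim follows from $h\Phi\le K(1)$.
\end{proof}

The formula simplifies under the condition
\begin{equation}\label{mono}
K/\kappa\ \text{ is strictly increasing on }(\bar S,1].
\end{equation}
We can then also identify the outcome of every near-optimal policy.

\begin{theorem}\label{thm:threshold}
In the setting of Theorem~\ref{thm:main}, let~\eqref{mono} hold and put $\theta_*(s):=K(s)/\kappa(s)$. Then
\[
\Phi=\kappa(S_0)\log\min\{n,n_*\}+O(1),\qquad n_*:=\exp(\theta_*(S_0)/h).
\]
Moreover, consider a sequence of problems with fixed parameters, weights, and $\varepsilon$, along which $h\to0$, $n\to\infty$, $S_0\to s_0$, and $h\log n\to\theta\in[0,\infty]$.
For any policies with $\PP(\Safe)\to1$ and $J\le(1+o(1))\Phi$, the final susceptible fraction satisfies
\[
S(\infty)\to\begin{cases}s_0&\text{if }\theta<\theta_*(s_0),\\ \bar S&\text{if }\theta>\theta_*(s_0)\end{cases}\qquad\text{in probability.}
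\]
\end{theorem}
\begin{proof}
For $\sigma\in[\bar S,S_0]$, put $q:=K(\sigma)/K(S_0)$.
By~\eqref{mono}, $\kappa(\sigma)\ge q\kappa(S_0)$, so
\begin{equation}\label{convex}
K(S_0)-K(\sigma)+\kappa(\sigma)h\log n\ge(1-q)K(S_0)+q\kappa(S_0)h\log n .
\end{equation}
Together with $\log M\ge\log n-C$, this proves the first claim.
In particular, $h\Phi\to\varphi:=\min\{\kappa(s_0)\theta,K(s_0)\}$.

Now let $\sigma=S(\tau)$.
We apply~\eqref{ride} on $[\tau,\infty)$, using $y_2\le M$ on $\Good$ and $\EE|H(\infty)-H(\tau)|\le C\sqrt N$.
Adding~\eqref{lowX} and multiplying by $h$ gives
\[
\EE\big[hX+K(\sigma)-K(S(\infty));\Good\big]\le\varphi+o(1).
\]
We have $\PP(\Good)\to1$ by~\eqref{good}, and $hX\ge\varphi-o(1)$ on $\Good$.
Hence $hX\to\varphi$ and $K(\sigma)-K(S(\infty))\to0$ in probability.

If $\theta=0$, then $hX\ge(1-q)K(S_0)$ forces $q\to1$.
If $\theta>0$, then $\varphi>0$, and on $\Good$ the bounds~\eqref{refined} and~\eqref{convex} give
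\[
hX\ge\min\{(1-q)K(S_0)+q\kappa(S_0)h\log n,\ (1+q)K(S_0),\ 2h\Phi\}-Ch .
\]
This forces $q\to1$ if $\theta<\theta_*(s_0)$, and $q\to0$ if $\theta>\theta_*(s_0)$.
Since $K$ is continuous and strictly increasing on $[\bar S,1]$, the stated limits hold for $\max\{S(\infty),\bar S\}$.

Finally, fix $d>0$. Once $S\le\bar S-d$, the drift of $Z$ is at most $-d$ times the infection intensity.
If $Z\le C_0M$ at the first such time, the expected number of later infections is at most $C_0M/d=o(N)$.
Thus $\PP(S(\infty)<\bar S-2d)\to0$.
\end{proof}

The critical size $n_*$ is a number of cases, and it does not depend on the population size.

\begin{remark}
The intermediate strategy in~\eqref{Phi} cannot be dropped in general.
Suppose that $\theta_*(\sigma)>\theta_*(S_0)$ for some $\sigma\in(\bar S,S_0)$, and let $n$ and $M$ both be of order $n_*$.
Then holding the cap until $S=\sigma$ and eliminating afterwards beats both pure strategies by an amount of order $1/h$.
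This happens, for instance, if $\gamma_{\max}=\gamma_\nom$, $\beta_{\min}$ is close to $\gamma_\nom$, and $S_0$ is close to one.
Indeed, as $\beta_{\min}\uparrow\gamma_\nom$, we have $\kappa(1)\to\infty$, while $K$ is unchanged on $[\bar S,1]$ and $\kappa(\sigma)$ stays bounded for fixed $\sigma<1$.
\end{remark}

\subsection{Consequences for the terminal set}
The MPC scheme in~\cite{Sau} uses the terminal set
\[
\mathbb X_f=\{S\le\bar S,\ E\le\gamma_\nom h/\eta,\ I\le h\}\cup\{E=I=0\}.
\]
Let $V_\infty(x_0)$ be the infinite-horizon optimal cost of the deterministic model under the cap.
Let $V^N(x_0)$ be the infimal cost of steering that model under the cap, in free final time, into the enlarged set $\mathbb X_f\cup\{E+I\le1/N\}$.

\begin{proposition}\label{prop:det}
In the setting of Theorem~\ref{thm:main},
\[
V_\infty(x_0)=K(S_0)/h+O(1)\qquad\text{and}\qquad V^N(x_0)=\Phi+O(1).
\]
\end{proposition}
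\begin{proof}
For the upper bounds, we repeat the proof of Lemma~\ref{lem:upper} with $Q=0$, taking $\sigma^\star=\bar S$ in the case of $V_\infty$.
No lower bound on $M$ is needed without noise, and step 2 ends in finite time by~\eqref{growth}.
If $\sigma^\star=\bar S$, the state enters $\mathbb X_f$ during step 4 because $E\to0$.
In step 5, the function $W$ from Lemma~\ref{lem:elim} decays at least at rate $\nu$, so the cap is kept and $Z\le1$ is reached within the cost bound of that lemma.

For the lower bounds, note that $Z\le CM$ along feasible trajectories, by the estimate preceding~\eqref{good} and the bounded growth of $Z$ in the last unit of time.
If $S$ reaches or tends to $\bar S$, then~\eqref{ride} with $H=0$ bounds the cost below by $K(S_0)/h-C\ge\Phi-C$.
This covers every infinite-horizon trajectory of finite cost, since otherwise~\eqref{growth} would make $\log W$ unbounded.
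It remains to consider trajectories that first reach $Z=1$ at a time $\tau$ with $S(\tau)>\bar S$.
For these, \eqref{share1} and~\eqref{share2} hold with $\Lambda=0$ and without noise terms, and the two shares sum to at most one.
The cost is thus at least $X-C$, and Case 1 of Lemma~\ref{lem:lower} gives $X\ge\Phi-C$.
\end{proof}

Hence the deterministic problem of~\cite{Sau} overestimates the optimal cost by an unbounded factor as $h\to0$ and $h\log n\to0$.
Adding the states with at most one infected person to the terminal set reduces the error to a constant.

\section{Case study}\label{sec:case}
The paper~\cite{Sau} uses $\beta_\nom=0.44$, $\gamma_\nom=1/6.5$, $\eta=1/4.6$, $\beta_{\min}=0.22$, and $\gamma_{\max}=0.5$.
These values satisfy the hypotheses of the following lemma.

\begin{lemma}\label{lem:mono}
Let $w_1=w_3=0$ and $w_2=w_4=1$. Suppose that $1/3\le\bar S<1$, $\beta_{\min}\le\beta_\nom/2$, and $\gamma_{\max}\ge\gamma_\nom+\beta_\nom/2$.
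Then~\eqref{mono} holds.
\end{lemma}
\begin{proof}
Put $\rho:=(\beta_\nom^2+\gamma_\nom^2)^{1/2}$. The hypotheses give $\beta_{\min}\le\rho/\sqrt2\le\gamma_{\max}$.
For $s\in[\bar S,1]$, the proof of Lemma~\ref{lem:prices} therefore yields
\begin{equation}\label{circle}
\ur(s)=\frac{\rho\,(1,s)}{\sqrt{1+s^2}},\qquad k(s)=\frac{2\beta_\nom^2(s-\bar S)^2}{s\,\psi(s)},
\end{equation}
where $\psi(s):=\rho\sqrt{1+s^2}+\beta_\nom+s\gamma_\nom$.
Since $s\psi'/\psi<1/2\le\bar S/(s-\bar S)$, the function $k(s)/(s-\bar S)$ is strictly increasing.
Hence $K'/K>2/(s-\bar S)$.
It remains to show that $G:=s\kappa'/\kappa\le2/(1-\bar S/s)$ at each point $s\in(\bar S,1)$ where $\kappa$ is differentiable.

Let $u=\ue(s)$ and $\nu=|\lambda(s,u)|$.
The nonnegative function $L+\kappa\lambda$ vanishes at $(s,u)$.
Differentiating in $s$ gives $G=s\lambda_s/\nu=\kappa s\lambda_s/L$, and~\eqref{char} gives
\[
s\lambda_s=\beta\lambda_\beta=-(\gamma-\nu)\lambda_\gamma=\frac{(\eta-\nu)(\gamma-\nu)}{\eta+\gamma-2\nu}.
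\]
Put $a_1:=\beta_\nom-\beta$ and $a_2:=\gamma-\gamma_\nom$.
For every feasible direction $(-v_1,v_2)$ with $v_1,v_2\ge0$, minimality in $u$ implies
\[
2a_1v_1+2a_2v_2\ge GL\,(v_1/\beta+v_2/\gamma).
\]
If $\beta>\beta_{\min}$ and $\gamma<\gamma_{\max}$, we take $v=a$. Since $\gamma>\beta s$, this gives
\[
2\ge G(\beta_\nom/\beta-\gamma_\nom/\gamma)\ge G(1-\bar S/s).
\]
If $\beta>\beta_{\min}$ and $\gamma=\gamma_{\max}$, then $v=(1,0)$ gives $G\le2\beta a_1/a_2^2\le2$.
If $\beta=\beta_{\min}$ and $\gamma<\gamma_{\max}$, then $v=(0,1)$ gives
\[
G\le2\gamma a_2/(a_1^2+a_2^2)\le2+\gamma_\nom/a_1\le2(1+\bar S)\le2/(1-\bar S/s).
\]
Finally, if $u=u_{\max}$, the inequality of arithmetic and geometric means gives
\[
\frac1G=\frac\eta{\eta-\nu}+\frac\gamma{\gamma-\nu}-2\ge2\sqrt{\frac{\gamma}{\beta s}}-2\ge2\sqrt{\frac53}-2>\frac12 .\qedhere
\]
\end{proof}

By~\eqref{circle}, the cheapest input that holds the cap moves along a circle through $u_\nom$.
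For an almost fully susceptible population, evaluating the formulas gives $K(1)\approx0.0374$ and $\kappa(1)\approx1.52$, with $\ue(1)\approx(0.22,0.39)$.
So the cheapest elimination uses the strictest distancing but not the strictest quarantine.
The threshold is $\theta_*(1)\approx0.0246$, which leads to the following critical sizes.
\begin{center}
\begin{tabular}{c|ccc}
cap $h$&$0.005$&$0.002$&$0.001$\\\hline
$n_*$&$1.4\cdot10^{2}$&$2\cdot10^{5}$&$5\cdot10^{10}$
\end{tabular}
\end{center}
These values are only indicative, since we have not evaluated the constants $C$ and $h_0$.
They suggest that the choice of strategy is very sensitive to the cap when it is a few per mille.

\section{Conclusions}
We determined, up to an additive constant, the least cost of keeping a small infection cap with high probability in the stochastic SEIR model under Assumption~\ref{ass}.
Two static prices govern the answer, and no policy improves on the best of three simple strategies by more than a constant.
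Under condition~\eqref{mono}, the finding of~\cite{Sau} that herd immunity has to be established holds asymptotically for near-optimal policies when $h\log n$ exceeds $\theta_*$, and it fails below this threshold.

Our analysis assumes a closed population, lasting immunity, and full state information.
Imported cases would force elimination to be repeated, while reinfection would reduce the value of immunity.
Proposition~\ref{prop:det} compares optimal values only. The closed-loop performance of MPC with the enlarged terminal set on the stochastic model remains open.

\end{document}
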